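\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools,thmtools}
\usepackage{booktabs,float,algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\sw}{\operatorname{\mathsf{SW}}}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inorm}[1]{\lVert #1\rVert_{\mathcal{N}_i}}
\newcommand{\Gd}{\Gamma_{\mathrm{det}}}
\newcommand{\Gr}{\Gamma_{\mathrm{rand}}}

\title{\bf The Distortion of Multiwinner Voting with Private Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
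\maketitle

\begin{abstract}
We consider elections with $m$ candidates and $k$ seats in which voters have unit-sum utilities, report them through $t$ common thresholds, and evaluate committees by normalized monotone symmetric norms. The existing rules for this model are told the norm. We ask what can be achieved when each voter has her own norm and does not reveal it. We determine the optimal distortion up to absolute constants for all $m$ and $t$, for every $k$ in the randomized case and every $k\le m/2$ in the deterministic case. In the worst case over $k$, it is $\Theta(m^{1/(3-2^{1-t})})$ for randomized rules and $\Theta(m^{\varepsilon_t})$ for deterministic rules, for an explicit exponent $\varepsilon_t=1/3+\Theta(1/t^2)$. Even exact utilities leave distortion $\Theta(m^{1/3})$, and matching this takes $\Theta(\log\log m)$ thresholds with randomization and $\Theta(\sqrt{\log m})$ without it. If all voters share one unknown norm, the optimal distortion with exact utilities, or with $\lceil\log_2 m\rceil$ thresholds, falls to $\Theta(\min\{\log k/\log\log k,\,m/k\})$ for $k\ge4$.
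\end{abstract}

\section{Introduction}
A voter's opinion of a committee has two ingredients: how much she likes each candidate, and how these values combine. When a conference selects its tutorials, one participant attends only her favorite, another attends her best three, and a third attends them all. The three may give identical scores to every tutorial, and a ballot that asks about individual candidates cannot tell them apart. The \emph{distortion} of a voting rule is the worst-case factor of social welfare that it loses because of what the ballots leave out \citep{PR06,BCH15}.

\citet{LNV26} recently gave a model that separates the two ingredients. Utilities for candidates are elicited through $t$ \emph{thresholds}, and are combined by a normalized monotone symmetric \emph{norm}. With $m$ candidates, their rules achieve distortion $O(m^{1/t})$ deterministically and $O(m^{1/(t+1)})$ with randomization, for every committee size $k$. Neither the ballots nor the guarantees depend on the norm. The rules, however, do: they maximize an estimate of the welfare under a norm that is given to them.

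An election designer rarely knows this norm, and the voters need not agree on one. This raises the question that we study: \emph{what is the optimal distortion of a rule that is not told how the voters evaluate committees?}

\subsection{Our Contribution}
We first consider \emph{private norms}, where each voter has her own norm and the rule sees only the threshold approvals. Let
\[
P\coloneqq\min\{\sqrt k,\,m/k\},\qquad \phi(x,y)\coloneqq 2-2^{1-x}+y,
\]
and, with $x,y,z$ ranging over the non-negative integers,
\begin{equation}\label{eq:gamma}
\Gd\coloneqq\min_{x+y+z=t}(mP^y)^{\frac{1}{\phi(x,y)+z/(z+1)}},
\qquad
\Gr\coloneqq\min\Bigl\{\frac mk,\ \min_{x+y=t}(mP^y)^{\frac1{\phi(x,y)+1}}\Bigr\}.
\end{equation}
In \Cref{sec:upper} we give a deterministic rule with distortion $O(\Gd)$ and a randomized rule with distortion $O(\Gr)$, for all $m$, $k$ and $t$. In \Cref{sec:lower} we prove matching lower bounds against arbitrary thresholds, for $k\le m/2$ in the deterministic case and for all $k$ in the randomized case. All hidden constants are absolute. With exact utilities, the optimal distortion is $\Theta(P)$.

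\begin{table}[t]
\centering
\begin{tabular}{llcccccc}
\toprule
&& $t=1$&$t=2$&$t=3$&$t=4$&$t=5$&exact utilities\\
\midrule
Deterministic&known norm&$1$&$1/2$&$1/3$&$1/4$&$1/5$&$0$\\
&private norms&$1$&$2/3$&$1/2$&$4/9$&$16/39$&$1/3$\\
\midrule
Randomized&known norm&$1/2$&$1/3$&$1/4$&$1/5$&$1/6$&$0$\\
&private norms&$1/2$&$2/5$&$4/11$&$8/23$&$16/47$&$1/3$\\
\bottomrule
\end{tabular}
\caption{The exponent of $m$ in the optimal distortion, in the worst case over $k$. The rows for a known norm are due to \citet{LNV26}, and the others are from \Cref{cor:worst}.}
\label{tab:exp}
\end{table}

\Cref{tab:exp} shows the worst case over $k$. There, hiding the norms costs only a constant factor with one threshold, but a polynomial factor with any fixed number $t\ge2$. Geometric thresholds are no longer optimal in general. Randomization also becomes far more valuable. With a known norm it is worth one threshold, whereas with private norms the limit $\Theta(m^{1/3})$ is reached with $\Theta(\log\log m)$ thresholds by randomized rules and only with $\Theta(\sqrt{\log m})$ by deterministic ones.

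The integers $x,y,z$ count thresholds in three ranges. By the unit-sum assumption, a voter has few candidates of large utility, so her norm matters little for them. The first $x$ thresholds can therefore be far apart, and each ratio is the square root of the previous one. Each of the next $y$ thresholds pays the full factor $P$ for the unknown norms. The last $z$ thresholds help a deterministic rule imitate a uniformly random committee.

In \Cref{sec:common} we consider voters who share a single unknown norm. For $k\ge4$, one committee is within a factor $O(\log k/\log\log k)$ of optimal for all norms simultaneously. It maximizes a product of top-$r$ welfares. With exact utilities or logarithmically many thresholds, the optimal distortion is $\Theta(\min\{\log k/\log\log k,m/k\})$.

\subsection{Related Work}
Threshold approvals were studied for participatory budgeting by \citet{BNPS21} and for additive committee utilities by \citet{BDG18}. The closest work is that of \citet{LNV26}. We take from it the model, the virtual utilities, the use of a uniformly random committee, and the method of hiding utility between consecutive thresholds. Its upper bounds are proved voter by voter and extend to different norms that are known to the rule, so the losses we find are caused by the norms being unknown.

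Unknown aggregation weights have been considered for rules that turn ordinal ballots into a ranking. \citet{BPQ19} showed that unknown position weights cost randomized rules little under normalized utilities. \citet{KAM26} compared known, identical unknown, and heterogeneous unknown weights in the metric model, and we draw the same distinction. Their weights attach to positions in the output, whereas a norm weighs the winners in the voter's own order.

Ordered weighted average (OWA) utilities for committees were studied by \citet{SFL16}, and with voter-specific weights given as input by \citet{GJS25}. For approval ballots, \citet{LS20} and \citet{BP24} evaluated rules against both additive welfare and coverage, and $\sqrt k$ appears in their work as the utilitarian cost of proportionality. One of our subroutines is the greedy algorithm for a weighted multi-coverage objective; see \citet{BFGG20} for such objectives.

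Simultaneous approximation of all symmetric norms through majorization is well established when one norm is applied to a vector of costs \citep{GM06,CS19}. Our objective is instead a sum of norms, one for each voter. A symmetric norm is within a logarithmic factor of an OWA, and this is nearly tight \citep{PRS23}. For a common norm, using this fact and then dividing the seats among top-$r$ objectives would lose two logarithmic factors. We avoid this with an exchange argument of the kind used for Proportional Approval Voting and Nash welfare \citep{ABC17,FMS18}. Finally, the exponents $2-2^{1-x}$ also describe the optimal grids for batched bandits \citep{PRCS16}, where the same recurrence arises.

\section{Model}\label{sec:model}
We write $[r]=\{1,\dots,r\}$, and logarithms have base $2$.

\subsection{Utilities and Elicitation Method}
There are $n$ voters and a set $\C$ of $m\ge2$ candidates. Voter $i$ has a non-negative utility vector $u_i$, indexed by $\C$, with $\norm{u_i}_1=1$. A rule announces $t\ge1$ thresholds $1=\tau_0>\tau_1>\dots>\tau_t>0$, with ratios $R_j\coloneqq\tau_{j-1}/\tau_j$. The \emph{level} of candidate $c$ for voter $i$ is the smallest $j\in[t]$ with $u_i(c)\ge\tau_j$, or $t+1$ if there is none. Each voter reports the level of every candidate.

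The \emph{virtual utility} $v_i(c)$ is $\tau_j$ on level $j\in[t]$ and $0$ on level $t+1$. Thus $v_i\le u_i$, and $u_i(c)\le R_jv_i(c)$ on level $j\in[t]$. For $\lambda>0$, let $A_i(\lambda)\coloneqq\{c:v_i(c)\ge\lambda\}$.

\subsection{Monotone Symmetric Norms}
Throughout, a \emph{norm} is a norm on $\mathbb{R}^m$ that is monotone on non-negative vectors, invariant under permutations of the coordinates, and equal to $1$ on the standard basis vectors. Let $L(r)$ be its value on the indicator vector of $r$ candidates. For $\x\ge0$, let $\tp_r(\x)$ be the sum of the $r$ largest entries of $\x$, and let $\x^A$ be $\x$ with the entries outside $A$ set to zero.

\begin{lemma}\label{lem:norm}
For every norm, all $\x,\y\ge0$, and every $r\in[m]$:
\begin{enumerate}
\item[(i)] if $\tp_q(\x)\le\tp_q(\y)$ for all $q\in[m]$, then $\norm\x\le\norm\y$;
\item[(ii)] $\norm\x_\infty\le\norm\x\le\norm\x_1$ and $\norm\x\ge\frac{L(r)}r\tp_r(\x)$;
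\item[(iii)] if $\norm\x_\infty\le\lambda$ and $\norm\x_1\le r\lambda$, then $\norm\x\le\lambda L(r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under the hypothesis of (i), $\x$ is coordinate-wise at most a convex combination of permutations of $\y$ \citep[Chapter~II]{Bha97}, which gives the claim. For (ii) and (iii), apply (i) to $\x$ and a multiple of the indicator vector of one or of $r$ candidates.
\end{proof}

\subsection{Committee Rules and Distortion}
Voter $i$ has a norm $\inorm\cdot$, with associated values $L_i(r)$. The welfare of a set $W\subseteq\C$ is $\sw(W)\coloneqq\sum_i\inorm{u_i^W}$. A committee is a set of size $k\in[m]$, and $W^*$ denotes a committee of maximum welfare.

A rule chooses its thresholds knowing $m$, $k$ and $t$, and maps the reports to a committee, or to a distribution over committees. It never sees the norms. Its \emph{distortion} is the supremum of $\sw(W^*)/\E[\sw(W)]$ over all $n$, all utilities, and all norms of the voters, where $W$ is its output. Only in \Cref{sec:common} are the norms required to coincide. A rule \emph{with exact utilities} sees $u_1,\dots,u_n$, and can thus simulate any thresholds.

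\section{Upper Bounds}\label{sec:upper}
Our rules combine a greedy set, which serves large utilities, with a set that is random or behaves as if it were, which serves small ones. We begin with these components.

\subsection{Thresholds and Preliminary Bounds}
Since $P^3\le k\cdot(m/k)=m$, we have $mP^y\ge P^{y+3}$. The denominators of the exponents in \eqref{eq:gamma} lie between $\max\{y,1/2\}$ and $y+3$. Together with the choice $y=t$, this gives
\begin{equation}\label{eq:range}
P\le\Gr\qquad\text{and}\qquad P\le\Gd\le Pm^{1/t}.
\end{equation}
For a parameter $D\ge P$, define the non-decreasing sequence
\begin{equation}\label{eq:seq}
a_0\coloneqq1,\qquad a_j\coloneqq a_{j-1}\cdot\frac{D}{\min\{\sqrt{a_{j-1}},P\}}.
\end{equation}

\begin{lemma}\label{lem:seq}
For every $j\ge0$, we have $a_j=\max_{x+y=j}D^{\phi(x,y)}P^{-y}$.
\end{lemma}
\begin{proof}
Let $f(a)=D\sqrt a$ and $g(a)=Da/P$. Both maps are increasing and $a_j=\max\{f(a_{j-1}),g(a_{j-1})\}$, so $a_j$ is the largest value at $1$ of a composition of $j$ of them. Since $D\ge P$, we have $f(g(a))\le g(f(a))$. Hence some best composition applies $f$ first, say $x$ times, and then $g$ the remaining $y$ times. Its value is $D^{2-2^{1-x}}(D/P)^y$.
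\end{proof}

\paragraph{Filling quotas greedily.}
Suppose that $2\le R_j\le D$ for all $j\in[t]$. Define
\[
h_j\coloneqq\min\{k,1/\tau_{j-1}\},\qquad s_j\coloneqq\lceil R_jh_j/D\rceil\le k.
\]
We call $s_j$ the \emph{quota} of level $j$. As we show next, once $s_j$ winners have utility at least $\tau_j$ for a voter, they are worth a $1/D$ fraction of anything that levels $j,\dots,t+1$ could give her, whatever her norm. Given a set $J_i\subseteq[t]$ of \emph{active} levels for each voter, let
\[
\Phi(W)\coloneqq\sum_i\sum_{j\in J_i}\tau_{j-1}\min\{|A_i(\tau_j)\cap W|,\,s_j\}.
\]
The \emph{greedy set} of size $\kappa$ is built from the empty set by adding, $\kappa$ times, a new candidate that increases $\Phi$ the most.

\begin{lemma}\label{lem:greedy}
Let $W$ be the greedy set of size $\kappa\in[k]$, and let $W_i^*$ be the set of members of $W^*$ whose level for voter $i$ is in $J_i$. Then
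\[
\sum_i\inorm{u_i^{W_i^*}}\le(D+1)\sw(W)+\frac k\kappa\Phi(W).
\]
Moreover, the levels with $R_j\sqrt{h_j}\le D$ contribute at most $4D\sw(W)$ to $\Phi(W)$.
\end{lemma}
\begin{proof}
Fix a voter $i$, and let $j$ be the smallest level in $J_i$ with $|A_i(\tau_j)\cap W|\ge s_j$, if there is one. The members of $W_i^*$ on levels $j,\dots,t$ each have utility at most $\tau_{j-1}\le D\tau_j$, and their total utility is at most $\min\{1,k\tau_{j-1}\}=R_jh_j\tau_j\le s_jD\tau_j$. By \Cref{lem:norm}(iii), their norm is at most $D\tau_jL_i(s_j)\le D\inorm{u_i^W}$. The members of $W_i^*\cap W$ have norm at most $\inorm{u_i^W}$.

Every other $c\in W_i^*$ is outside $W$ and lies on an active level $j'$ whose quota is not met. Adding $c$ to $W$ would increase the terms of voter $i$ in $\Phi$ by at least $\tau_{j'-1}\ge u_i(c)$. Bounding the norm of these candidates by their total utility and summing over the voters, we find that they contribute at most $\sum_{c\in W^*\setminus W}(\Phi(W\cup\{c\})-\Phi(W))$. Since $\Phi$ is submodular, each of these differences is at most each of the $\kappa$ greedy increments, and hence at most $\Phi(W)/\kappa$. The first claim follows from the triangle inequality.

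If $R_j\sqrt{h_j}\le D$, then $\tau_{j-1}s_j\le\tau_j(R_j^2h_j/D+R_j)\le2D\tau_j$. The term of voter $i$ and level $j$ vanishes unless $\tau_j\le\norm{u_i^W}_\infty$. All ratios are at least $2$, so these thresholds sum to at most $2\norm{u_i^W}_\infty\le2\inorm{u_i^W}$. This proves the second claim.
\end{proof}

\paragraph{Random committees and a deterministic substitute.}
Let $U$ be a uniformly random committee, so that $\E[u_i^U]=\frac kmu_i$. As observed by \citet{LNV26}, convexity and \Cref{lem:norm}(ii) give
\begin{equation}\label{eq:uniform}
\E[\sw(U)]\ge\frac km\sw(W^*)\qquad\text{and}\qquad\E[\sw(U)]\ge\frac1m\sum_iL_i(k).
\end{equation}
Which outcomes of $U$ are good may depend on the norms. The next lemma finds a single set that is good for all norms at once.

\begin{lemma}\label{lem:sample}
Let $\kappa\in[m]$ and $p=\kappa/m$. There is a set $W$ of size $\kappa$, depending only on $v_1,\dots,v_n$, such that
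\begin{enumerate}
\item[(i)] $\sum_i\inorm{v_i}\le\frac{10}p\sum_i\inorm{v_i^W}$ for every choice of the voters' norms;
\item[(ii)] $\sum_i\norm{v_i^W}_\infty\ge\frac14\sum_i\int_0^\infty\min\{1,p|A_i(\lambda)|\}\,d\lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $W$, call $\lambda>0$ \emph{bad} for voter $i$ if $|A_i(\lambda)\cap W|<p|A_i(\lambda)|/2$, and \emph{good} otherwise. Let
\[
Y(W)\coloneqq\sum_i\norm{v_i^W}_\infty,\qquad Z(W)\coloneqq\sum_i\int_{\text{bad}}|A_i(\lambda)|\,d\lambda.
\]
Write $v_i=\int_0^\infty\ones_{A_i(\lambda)}\,d\lambda=\x_i+\y_i$, where $\x_i$ is the integral over the good values. For every $r$,
\[
\tp_r(\x_i)\le\int_{\text{good}}\min\{r,|A_i(\lambda)|\}\,d\lambda
\le\frac2p\int_0^\infty\min\{r,|A_i(\lambda)\cap W|\}\,d\lambda=\frac2p\tp_r(v_i^W).
\]
Since $\sum_i\norm{\y_i}_1=Z(W)$, \Cref{lem:norm} shows that, for all norms,
\begin{equation}\label{eq:split}
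\sum_i\inorm{v_i}\le\frac2p\sum_i\inorm{v_i^W}+Z(W).
\end{equation}

Now draw $W$ uniformly among the sets of size $\kappa$. For a non-empty set $A$, the hypergeometric variable $X=|A\cap W|$ has mean $\mu=p|A|$ and variance at most $\mu$. Cantelli's inequality gives $\Pr[X<\mu/2]\le4/(4+\mu)$ and $\Pr[X\ge1]\ge\mu/(1+\mu)$. Hence
\[
|A|\Pr[X<\mu/2]\le\frac4p\Pr[X\ge1]\qquad\text{and}\qquad\Pr[X\ge1]\ge\frac12\min\{1,\mu\}.
\]
We have $\E[Y]=\sum_i\int_0^\infty\Pr[A_i(\lambda)\cap W\ne\varnothing]\,d\lambda$. Integrating the two inequalities shows that $\E[Z]\le\frac4p\E[Y]$, and that $\E[Y]$ is at least twice the right-hand side of (ii).

Choose $W$ to maximize $2Y-\frac p4Z$. Then $2Y(W)-\frac p4Z(W)\ge\E[Y]$. In particular $Y(W)\ge\E[Y]/2$, which gives (ii). Also $Z(W)\le\frac8pY(W)\le\frac8p\sum_i\inorm{v_i^W}$, which with \eqref{eq:split} gives (i).
\end{proof}

\subsection{Deterministic Rule}
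Let $D=4\Gd$, and define $a_j$ by \eqref{eq:seq}. The denominators in \eqref{eq:gamma} are at least $1/2$, so by \Cref{lem:seq} there is $z\in\{0,\dots,t\}$ with $a_{t-z}D^{z/(z+1)}\ge2m$. Take the smallest such $z$, and put
\[
\rho\coloneqq D^{1/(z+1)},\qquad b\coloneqq\rho^z=D/\rho.
\]
We claim that $b\le P$. This is clear if $z=0$. If $z\ge1$ and $b>P$, then $\rho<D/P$, so $a_t\ge a_{t-z}(D/P)^z\ge a_{t-z}\rho^z\ge2m$, contrary to the minimality of $z$.

We use the thresholds $\tau_j=1/a_j$ for $j\le t-z$, and $\tau_j=\tau_{j-1}/\rho$ for $j>t-z$. They satisfy
\begin{equation}\label{eq:detthr}
4\le D/P\le R_j\le D,\qquad\tau_{t-z}\le\frac b{2m},\qquad\tau_t\le\frac1{2m}.
\end{equation}
For $j\le t-z$ we have $R_j=D/\min\{\sqrt{h_j},m/k\}$. Call such a level a \emph{head} level if $R_j=D/\sqrt{h_j}$, and a \emph{middle} level otherwise, in which case $R_j=Dk/m$. The levels $t-z+1,\dots,t$ form the \emph{tail}. Call voter $i$ \emph{flat} if $\norm{v_i}_1\ge1/(4\rho)$, and \emph{peaked} otherwise.

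\begin{algorithm}[H]
\caption{The deterministic rule, for $k\ge2$}\label{alg:det}
\begin{algorithmic}[1]
\State Make the head levels active for all voters, and the tail levels active for peaked voters
\State Let $W_0$ be the set of size $\kappa=\lfloor k/2\rfloor$ given by \Cref{lem:sample}
\State Let $W_1$ be the greedy set of size $\kappa$
\State \Return a committee $W\supseteq W_0\cup W_1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
For all $k\in[m]$ and $t\ge1$, there is a deterministic rule with distortion $O(\Gd)$ under private norms.
\end{theorem}
\begin{proof}
If $k=1$, all norms agree on committees, and the rule of \citet[Theorem~3.6]{LNV26} has distortion at most $2(2m)^{1/t}$. This is at most $4\Gd$, because $\phi(x,y)+z/(z+1)\le t$. So let $k\ge2$, and consider \Cref{alg:det}. Note that $\kappa\ge k/3$, so $p=\kappa/m\ge k/(3m)$.

We first show that the number $n'$ of peaked voters satisfies
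\begin{equation}\label{eq:peaked}
n'k/m\le48D\sw(W).
\end{equation}
A peaked voter $i$ has total utility less than $1/4$ on the levels with $R_j\le\rho$, and less than $1/2$ on level $t+1$. She therefore has utility more than $1/4$ on the levels with $R_j>\rho$. Such a level is not in the tail. Since $\rho\ge D/P$, it has $\sqrt{a_{j-1}}<P$, and so $a_j=D\sqrt{a_{j-1}}<Dm/k$. With $\theta=k/(Dm)$ and $A=A_i(\theta)$, it follows that $\norm{v_i^A}_1\ge1/(4D)$.

If $p|A|\ge1$, her integral in \Cref{lem:sample}(ii) is at least $\theta$. Otherwise the integrand is at least $p|A\cap A_i(\lambda)|$, and the integral is at least $p\norm{v_i^A}_1\ge\theta/12$. Thus $\sw(W)\ge n'\theta/48$, which is \eqref{eq:peaked}.

We now split each vector $u_i^{W^*}$ by levels and bound the total norm of each part.

\smallskip\noindent{\bf Active levels.}
A tail level has $s_j\le\lceil k/b\rceil\le2k/b$, since $b\le P\le k$. By \eqref{eq:detthr}, the tail levels of one peaked voter contribute at most $2\tau_{t-z}\cdot2k/b\le2k/m$ to $\Phi$. By \Cref{lem:greedy} and \eqref{eq:peaked}, $\Phi(W_1)\le(4D+96D)\sw(W)$. The active levels therefore contribute at most $(D+1+300D)\sw(W)\le302D\sw(W)$.

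\smallskip\noindent{\bf Middle levels.}
Here $u_i(c)\le(Dk/m)v_i(c)$, so \Cref{lem:sample}(i) bounds the contribution by $30D\sw(W)$.

\smallskip\noindent{\bf The tail and level $t+1$ of flat voters.}
Apply \Cref{lem:sample}(i) to the auxiliary norms $\max\{\norm\x_\infty,\frac{L_i(k)}k\norm\x_1\}$. By \Cref{lem:norm}(ii), the $i$-th of these is at most $\inorm\x$ when $\x\ge0$ has at most $k$ non-zero entries. Hence
\[
\sum_{i\text{ flat}}\frac{L_i(k)}{4\rho k}\le\frac{30m}k\sw(W).
\]
All utilities in this part are at most $b/(2m)$, so it contributes at most $\frac b{2m}\sum_{i\text{ flat}}L_i(k)\le60b\rho\sw(W)=60D\sw(W)$.

\smallskip\noindent{\bf Level $t+1$ of peaked voters.}
This part contributes at most $n'k/(2m)\le24D\sw(W)$.

\smallskip
By the triangle inequality, $\sw(W^*)\le416D\sw(W)$.
\end{proof}

\subsection{Randomized Rule}
With randomization, a uniformly random committee takes over the roles of $W_0$ and of the tail.

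\begin{algorithm}[H]
\caption{The randomized rule}\label{alg:rand}
\begin{algorithmic}[1]
\State If $\Gr=m/k$, \Return a uniformly random committee
\State Otherwise let $D=2\Gr$, use the thresholds $\tau_j=1/a_j$, and make all levels in $[t]$ active
\State \Return the greedy set of size $k$ or a uniformly random committee, each with probability $1/2$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:rand}
For all $k\in[m]$ and $t\ge1$, \Cref{alg:rand} has distortion at most $22\Gr$ under private norms.
\end{theorem}
\begin{proof}
If $\Gr=m/k$, this follows from \eqref{eq:uniform}. Otherwise $P\le\Gr<m/k$, so $P=\sqrt k$ and $R_j=D/\sqrt{h_j}\in[2,D]$ for all $j$. \Cref{lem:seq} gives $Da_t\ge m$, that is, $\tau_t\le D/m$. Let $W$ be the greedy set. By \Cref{lem:greedy} and \eqref{eq:uniform},
\[
\sw(W^*)\le(5D+1)\sw(W)+\tau_t\sum_iL_i(k)\le(5D+1)\sw(W)+D\,\E[\sw(U)].
\]
The distortion is thus at most $2(5D+1)\le22\Gr$.
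\end{proof}

\section{Lower Bounds}\label{sec:lower}
Call an interval \emph{blind} if all utilities in it are reported on the same level. Our instances contain many groups of voters that look alike. After seeing the output of the rule, we give a top-$h$ norm to the groups with the fewest seats and the $\ell_\infty$ norm to the others, whose additional seats are then wasted. At the same time, we move utility within blind intervals, so that the two losses multiply.

\subsection{The Basic Construction}
\begin{lemma}\label{lem:blocks}
Let $r,s$ be positive integers and $\alpha>0$, with $s^2\le k$, $2s^2\alpha\le1$ and $rs\le\min\{m/(2k),m\alpha\}$. If $[\alpha/r,\alpha]$ is blind, then every randomized rule has distortion at least $rs/16$. For $r=1$, this holds even with exact utilities.
\end{lemma}
\begin{proof}
Let $h=s^2$, $q=rh$ and $g=\lfloor k/h\rfloor$. Take $gs$ voters with pairwise disjoint \emph{blocks} of $q$ candidates, which is possible since $gsq\le krs\le m/2$. Put $M=h\alpha+(q-h)\alpha/r\le2h\alpha\le1$. Each voter has utility $M/q$ for every candidate in her block, and $(1-M)/(m-q)\le2/m$ for every other candidate. Note that $M/q\in[\alpha/r,\alpha]$ and $M/q\le2\alpha/r$.

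Run the rule, and call \emph{special} the $g$ voters whose blocks receive the fewest seats in expectation. Together, their blocks receive at most $k/s$ seats in expectation. For each special voter, change the utilities in her block to $\alpha$ for the $h$ candidates least likely to be selected, and to $\alpha/r$ for the rest. This preserves her report and the total $M$, and changes nothing if $r=1$. It does not increase the expected sum of her utilities for the winners in her block. Special voters have the top-$h$ norm, and the others have the $\ell_\infty$ norm.

The special voters obtain expected welfare at most $\frac{2\alpha}r\cdot\frac ks+gh\cdot\frac2m$, and the others at most $gs(\frac{2\alpha}r+\frac2m)$. Since $gh\le k$, $gs\le k/s$ and $1/m\le\alpha/(rs)$, the sum is at most $8k\alpha/(rs)$. A committee containing the $h$ chosen candidates of each special voter has welfare at least $gh\alpha\ge k\alpha/2$.
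\end{proof}

\begin{corollary}\label{cor:exact}
Under private norms, every randomized rule has distortion at least $P/64$, even with exact utilities. With exact utilities or $t\ge\log m$ thresholds, the optimal deterministic and randomized distortions are both $\Theta(P)$, for every $k\in[m]$.
\end{corollary}
\begin{proof}
The lower bound is trivial if $P<2$. Otherwise apply \Cref{lem:blocks} with $r=1$, $s=\lfloor P/2\rfloor$ and $\alpha=1/(2s^2)$; the condition $s\le m\alpha$ holds because $P^3\le m$. The upper bound follows from \Cref{thm:det} and \eqref{eq:range}.
\end{proof}

\subsection{Deterministic Rules}
\paragraph{The first level.}
A wide first level causes large distortion even if all voters have the $\ell_\infty$ norm.

\begin{lemma}\label{lem:first}
Let $k\le m/2$ and $q\in[m]$. If $[1/(2q),1]$ is blind, then every deterministic rule has distortion at least $q/4$.
\end{lemma}
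\begin{proof}
Take $G=\max\{1,2\lfloor k/q\rfloor\}$ voters with the $\ell_\infty$ norm and disjoint blocks of size $q$, each with utility $1/q$ on her block. At most $\lfloor k/q\rfloor\le G/2$ blocks are contained in the output $W$. In every other block, change the utilities to $1/2+1/(2q)$ for one candidate outside $W$ and to $1/(2q)$ for the rest. The reports are unchanged and $\sw(W)\le G/q$. Selecting $\lceil G/2\rceil\le k$ of the favored candidates gives welfare at least $G/4$.
\end{proof}

\paragraph{Hiding utility on two levels.}
In \Cref{lem:blocks}, the utility that a voter does not spend on her block is spread over all other candidates, and the rule collects its share. Against a deterministic rule, we can hide most of it in a second blind interval, which may lie on the same level as the first.

\begin{lemma}\label{lem:two}
Let $h,s,d$ be positive integers with $s^2\le h\le k$, $12ks\le m$ and $d\le m/2$. Suppose that $[\beta,\alpha]$ and $[\gamma,2/d]$ are blind, where
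\[
1/d^2\le\beta\le\alpha\le1/(4h)\qquad\text{and}\qquad0<\gamma\le\min\{\beta,1/(2d)\}.
\]
Then every deterministic rule has distortion at least $\frac1{17}\min\bigl\{\frac{s\alpha}\beta,\frac{mh\alpha}{kd\gamma}\bigr\}$.
\end{lemma}
\begin{proof}
Let $g=\lfloor k/h\rfloor$, and take $3gs$ disjoint blocks of size $2h$. They use at most $6ks\le m/2$ candidates. Let $T$ be the set of remaining candidates, and $\nu=\binom{|T|}d$. For each block $E$ and each $d$-subset $F\subseteq T$, there is a voter $(E,F)$. She reports $E$ on the level of $\beta$, $F$ on the level of $\gamma$, and all other candidates on level $t+1$. The utilities below show that these reports are feasible. Let $W$ be the output.

Call \emph{special} the $g$ blocks with the fewest members of $W$. Each has at most $k/(2gs)\le h/s$ such members, so we can fix $h$ \emph{favorites} in it that are outside $W$. Call $F$ \emph{crowded} if $|F\cap W|>d/2$. For a uniformly random $F$, the mean and the variance of $|F\cap W|$ are at most $2dk/m\le d/6$. The fraction of crowded sets is therefore at most $1/3$ by Markov's inequality, and at most $3/(2d)$ by Chebyshev's inequality.

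Voter $(E,F)$ has utility $\alpha$ for the favorites in $E$, if there are any, and $\beta$ for the rest of $E$. This leaves an amount $M\in[1/2,1]$, which she places on $F$. If $F$ is crowded, she divides it equally. Otherwise she gives $\gamma$ to each member of $F\cap W$, and divides the rest equally over $F\setminus W$. Since $\gamma\le M/d$, all her utilities on $F$ lie in $[\gamma,2/d]$, as her report requires. She has the top-$h$ norm if $E$ is special and $F$ is not crowded, and the $\ell_\infty$ norm otherwise.

The top-$h$ voters obtain at most $g\nu(\beta h/s+2\gamma dk/m)$ in total from $W$. An $\ell_\infty$ voter obtains at most $\beta$, plus $1/d$ if her set is crowded. These voters thus obtain at most
\[
3gs\nu\Bigl(\beta+\frac3{2d^2}\Bigr)\le8gs\nu\beta\le8g\nu\beta h/s.
\]
Hence $\sw(W)\le11g\nu\max\{\beta h/s,\gamma dk/m\}$. A committee containing all $gh\le k$ favorites has welfare at least $\frac23g\nu h\alpha$, and the claim follows.
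\end{proof}

We now compare the thresholds of a rule with the sequence \eqref{eq:seq}. Once they decrease faster than its reciprocals, \Cref{lem:two} forces all remaining gaps to be small.

\begin{theorem}\label{thm:detlower}
For $1\le k\le m/2$ and $t\ge1$, every deterministic rule has distortion $\Omega(\Gd)$ under private norms.
\end{theorem}
\begin{proof}
For $k\le m/2$, every deterministic rule has distortion $\Omega(m^{1/t})$ even if all voters have the $\ell_\infty$ norm \citep[Theorem~5.1]{LNV26}. By \eqref{eq:range}, this settles the case $P<12$. Assume that $P\ge12$ and that the distortion $\Delta$ of the rule is finite. Then $\tau_t\le1/(m-k)\le2/m$, since otherwise a single voter who reports only level $t+1$ could have all her utility outside the committee.

Let $D=2000\Delta$. Then $D\ge2000$, and $D\ge31P$ by \Cref{cor:exact}. Define $a_j$ by \eqref{eq:seq}. It suffices to find $z\in\{0,\dots,t\}$ with
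\begin{equation}\label{eq:goal}
a_{t-z}D^{z/(z+1)}\ge m/2,
\end{equation}
because \Cref{lem:seq} then gives $\Gd\le4D$. If $a_t\ge m/2$, take $z=0$. Otherwise $\tau_t\le2/m<1/a_t$, and we let $j\in[t]$ be the smallest index with $\tau_j<1/a_j$.

If $j=1$, then $[1/D,1]$ is blind and $D=a_1<m/2$. \Cref{lem:first} with $q=\lfloor D/2\rfloor$ gives $\Delta\ge D/16$, a contradiction. So $j\ge2$. Put
\[
a=a_{j-1}\ge D,\qquad\sigma=\min\{\sqrt a,P\}\ge12,\qquad R=a_j/a=D/\sigma\ge31,\qquad z=t-j+1.
\]
Since $\tau_{j-1}\ge1/a$ and $\tau_t\le2/m$, the thresholds cut $[2/m,1/a)$ into at most $z$ blind half-open intervals. The highest contains $[1/a_j,1/a)$. Let $[\gamma,\gamma')$ be one with the largest ratio $\rho=\gamma'/\gamma$. Then
\[
\rho\ge R,\qquad\rho^z\ge m/(2a),\qquad2/m\le\gamma\le1/a_j,\qquad\gamma'\le1/a.
\]
We apply \Cref{lem:two} with this $\gamma$ and
\[
h=\lfloor\min\{a,k\}\rfloor,\quad s=\lfloor\sigma/12\rfloor,\quad d=\lceil4/\gamma'\rceil,\quad\alpha=1/(4a),\quad\beta=1/a_j.
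\]
The conditions $s^2\le h\le k$, $12ks\le m$ and $\beta\le\alpha\le1/(4h)$ are immediate. From $d\le5/\gamma'$ we get $d\gamma\le5/\rho\le1/2$, and hence $d\le m/4$. From $d\ge a\ge D$ we get $d^2\ge aD\ge a_j$. Both intervals are blind, because $\alpha<1/a$ and $2/d<\gamma'$. Finally,
\[
\frac{s\alpha}\beta=\frac{sR}4\ge\frac D{96},\qquad
\frac{mh\alpha}{kd\gamma}\ge\frac{\rho m}{40\max\{a,k\}},\qquad
\frac{\rho m}k\ge R\sigma=D.
\]
The lemma thus gives $\Delta\ge\min\{D,\rho m/a\}/1632$. Since $D=2000\Delta$, we must have $\rho b<D$, where $b=m/a$. Therefore $b/2\le\rho^z<(D/b)^z$, and so $b<2D^{z/(z+1)}$. As $a=a_{t-z}$, this is \eqref{eq:goal}.
\end{proof}

\subsection{Randomized Rules}
Here one blind interval suffices. We first restate \Cref{lem:blocks} with real parameters.

\begin{lemma}\label{lem:gap}
Let $a,R\ge1$. If no threshold lies in the open interval $(1/(Ra),1/a)$, then every randomized rule has distortion at least $Q/256$, where $Q=\min\{R\sqrt{\min\{a,k\}},\,m/k,\,m/a\}$.
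\end{lemma}
\begin{proof}
If $Q<4P$, use \Cref{cor:exact}. Otherwise $P<m/k$, so $P=\sqrt k$, and $\sigma=\sqrt{\min\{a,k\}}$ satisfies $4\le Q/\sigma\le R$. Let $s=\lfloor\sigma\rfloor$, $r=\lfloor Q/(4\sigma)\rfloor$ and $\alpha=1/(2a)$. Then $[\alpha/r,\alpha]$ lies in the given interval, and $Q/16\le rs\le Q/4$. All conditions of \Cref{lem:blocks} hold, and it gives the claim.
\end{proof}

\begin{theorem}\label{thm:randlower}
For all $k\in[m]$ and $t\ge1$, every randomized rule has distortion at least $\Gr/256$ under private norms.
\end{theorem}
\begin{proof}
Define $a_j$ by \eqref{eq:seq} with $D=\Gr$. By \Cref{lem:seq}, $Da_t\le m$. The intervals $(1/a_j,1/a_{j-1})$ for $j\in[t+1]$ are disjoint, so one of them contains no threshold. Apply \Cref{lem:gap} with $a=a_{j-1}$ and $R=a_j/a$. We have $R\sqrt{\min\{a,k\}}\ge D$, $m/k\ge D$, and $m/a\ge m/a_t\ge D$.
\end{proof}

\subsection{Consequences and Special Cases}
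\begin{corollary}\label{cor:worst}
Under private norms and in the worst case over $k$, the optimal distortion is $\Theta(m^{1/(3-2^{1-t})})$ for randomized rules and $\Theta(m^{\varepsilon_t})$ for deterministic rules, where
\[
\varepsilon_t\coloneqq\min_{x+y+z=t}\frac{1+y/3}{\phi(x,y)+z/(z+1)}=\frac13+\Theta\Bigl(\frac1{t^2}\Bigr).
\]
Hence the number of thresholds needed for distortion $O(m^{1/3})$ at every committee size is $\Theta(\log\log m)$ for randomized rules and $\Theta(\sqrt{\log m})$ for deterministic rules.
\end{corollary}
\begin{proof}
Let $D=m^{1/(3-2^{1-t})}$. The choice $y=0$ shows that $\Gr\le D$ for every $k$. For $k=\lfloor m/D\rfloor$, we have $m/k\ge D$ and $P\ge D^{1-2^{-t}}/2$. If $x+y=t$, then $2^{1-t}+y2^{-t}\le2^{1-x}$, because $2+y\le2^{y+1}$. Hence $mP^y\ge2^{-y}D^{\phi(x,y)+1}$, and $\Gr\ge D/2$.

Since $P\le m^{1/3}$, we have $\Gd\le m^{\varepsilon_t}$ for every $k$. For $m\ge8$, the size $k=\lfloor m^{2/3}\rfloor$ is at most $m/2$ and has $P\ge m^{1/3}/2$, so $\Gd\ge m^{\varepsilon_t}/2$. To estimate $\varepsilon_t$, write $\eta=2^{1-x}+1/(z+1)$. The fraction in its definition equals
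\[
\frac13+\frac{\eta}{3(y+3-\eta)}.
\]
The second term is always at least $1/(3(t+1)(t+3))$, and it is $O(1/t^2)$ when $x,y,z\ge\lfloor t/3\rfloor$. The last claim follows because the two exponents exceed $1/3$ by $\Theta(2^{-t})$ and $\Theta(1/t^2)$.
\end{proof}

Geometric thresholds already lose a polynomial factor for $t=2$. Let $k=\lfloor m^{4/7}\rfloor$ and $(\tau_1,\tau_2)=(\delta^{-1},\delta^{-2})$. Apply \Cref{lem:gap} to level $3$ if $\delta\le m^{2/7}$, to level $1$ if $\delta\ge m^{3/7}$, and to level $2$ otherwise. In each case, every randomized rule with these thresholds has distortion $\Omega(m^{3/7})$, while \Cref{alg:rand} achieves $O(m^{2/5})$.

\section{A Common Unknown Norm}\label{sec:common}
We now assume that all voters have the same norm $\norm\cdot$, which the rule does not know. Fix an integer $B\ge2$, and let $\ell=\lfloor\log_Bk\rfloor+1$. For $0\le j<\ell$, let $F_j(W)\coloneqq\sum_i\tp_{B^j}(v_i^W)$.

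\begin{lemma}\label{lem:product}
Let $W$ be a committee that maximizes $\prod_jF_j(W)$. For every norm and every committee $W^*$,
\[
\sum_i\norm{v_i^{W^*}}\le(1+B+2\ell)\sum_i\norm{v_i^W}.
\]
\end{lemma}
\begin{proof}
We may assume that some $v_i$ is non-zero, so every $F_j(W)$ is positive. Let $\theta_{ij}$ be the $B^j$-th largest entry of $v_i^W$. Fix $c\notin W$, and let $W'=W\cup\{c\}$. Then $F_j(W')-F_j(W)=\sum_i(v_i(c)-\theta_{ij})_+$.

For each voter, fix her best $B^j$ members of $W'$. Removing one of them costs her at most its virtual utility, and removing any other member costs her nothing. So the losses in $F_j$ from the $k+1$ possible removals sum to at most $F_j(W')$. Some removal therefore has relative losses that sum, over $j$, to at most $\ell/(k+1)$, and it multiplies the product by at least $1-\ell/(k+1)$. By the optimality of $W$,
\[
1+\sum_j\frac{F_j(W')-F_j(W)}{F_j(W)}\le\prod_j\frac{F_j(W')}{F_j(W)}\le\frac{k+1}{k+1-\ell}\le1+\frac{2\ell}k,
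\]
where we used $\ell-1\le\lfloor\log k\rfloor\le k/2$. Let $M_{ij}=\sum_{c\in W^*\setminus W}(v_i(c)-\theta_{ij})_+$. Summing over $c\in W^*\setminus W$ gives
\begin{equation}\label{eq:exchange}
\sum_j\frac{\sum_iM_{ij}}{F_j(W)}\le2\ell.
\end{equation}

Fix a voter $i$, and let $x_1\ge\dots\ge x_k$ be the $k$ largest entries of $v_i^{W^*\setminus W}$. For $B^j\le q<B^{j+1}$, write $x_q=\min\{x_q,\theta_{ij}\}+(x_q-\theta_{ij})_+$. Since $\lceil q/B\rceil\le B^j$, the first term is at most the $\lceil q/B\rceil$-th largest entry of $v_i^W$. Each entry of $v_i^W$ is used in this way at most $B$ times, so by \Cref{lem:norm}(i) the vector of first terms has norm at most $B\norm{v_i^W}$.

For each $j$, the second terms with $B^j\le q<B^{j+1}$ sum to at most $M_{ij}$. Each is at most $M_{ij}/q\le M_{ij}/B^j$, because the entries are sorted. By \Cref{lem:norm}(iii), their norm is at most $M_{ij}L(B^j)/B^j$. Adding the members of $W^*\cap W$ and summing over the voters, we obtain
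\[
\sum_i\norm{v_i^{W^*}}\le(1+B)\sum_i\norm{v_i^W}+\sum_j\frac{L(B^j)F_j(W)}{B^j}\cdot\frac{\sum_iM_{ij}}{F_j(W)}.
\]
\Cref{lem:norm}(ii) gives $L(B^j)F_j(W)/B^j\le\sum_i\norm{v_i^W}$ for every $j$, and \eqref{eq:exchange} completes the proof.
\end{proof}

\begin{theorem}\label{thm:common}
Let $4\le k\le m$ and $\Lambda=\min\{\log k/\log\log k,\,m/k\}$. Under a common unknown norm, for every $t\ge1$ there is a deterministic rule with distortion $O(\Lambda m^{1/t})$. Every randomized rule has distortion $\Omega(\Lambda)$, even with exact utilities. Thus the optimal distortion is $\Theta(\Lambda)$ with exact utilities or $t\ge\log m$ thresholds.
\end{theorem}
\begin{proof}
For the upper bound, use the thresholds $\tau_j=\delta^{-j}$ with $\delta=(2m)^{1/t}$, as \citet{LNV26} do. If $\Lambda=m/k$, select the set of \Cref{lem:sample} with $\kappa=k$. Otherwise select the committee of \Cref{lem:product} with $B=\lceil\sqrt{\log k}\,\rceil$. In both cases, the output $W$ satisfies $\sum_i\norm{v_i^{W^*}}\le O(\Lambda)\sw(W)$. By \eqref{eq:uniform}, $nL(k)/m\le\sw(W^*)$. Hence
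\[
\sw(W^*)\le\delta\sum_i\norm{v_i^{W^*}}+\frac{nL(k)}{2m}\le O(\Lambda\delta)\sw(W)+\frac12\sw(W^*),
\]
which gives the claim.

For the lower bound, let $q$ be the largest positive integer with $q^{2(q-1)}\le k$ and $qk\le m$. Then $q=\Theta(\Lambda)$, and we may assume that $q\ge2$. For $0\le j<q$, let $r_j=q^{2j}$, and take $\lfloor k/r_j\rfloor$ blocks of \emph{type} $j$, each of size $r_j$. All blocks are disjoint, and those of one type contain between $k/2$ and $k$ candidates in total. There are $\nu q^j$ voters of type $j$, divided equally among these blocks, where $\nu$ is a common multiple of the numbers of blocks. Each has utility $1/r_j$ for every candidate in her block.

Some type $j$ receives at most $k/q$ seats in expectation. Let the common norm be top-$r_j$. Selecting all blocks of type $j$ gives welfare at least $\nu q^j$. A seat of type $j$ is worth at most $2\nu q^j/k$ to the voters of that type, so they obtain at most $2\nu q^{j-1}$ from the rule in expectation. A voter of type $l<j$ obtains at most $1$, and a voter of type $l>j$ at most $r_j/r_l$. Thus each type $l\ne j$ contributes at most $\nu q^{j-|l-j|}$. The expected welfare is at most $\nu q^j(\frac2q+\frac2{q-1})$, and the distortion is at least $(q-1)/4$.
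\end{proof}

\section{Conclusion and Open Problems}
We determined the cost of electing a committee from threshold approvals without knowing how the voters combine their utilities. With enough thresholds, the cost is sublogarithmic in $k$ if the voters share a norm, and $\Theta(\min\{\sqrt k,m/k\})$ if they need not. With few thresholds, private norms change both the optimal distortion and the placement of the thresholds that attain it.

Two gaps remain. Our deterministic lower bound for private norms assumes $k\le m/2$. For a common unknown norm, we have not determined the exact tradeoff when $t=o(\log m)$. Our deterministic rules also use exhaustive search, and we have not studied their efficient implementation. Finally, one could ask each voter a few questions about her norm. It would be interesting to know how a fixed number of questions is best divided between her norm and her utilities.

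\subsubsection*{AI Use Disclosure}
This manuscript, including its proofs, was written by Claude, an AI system.

\begin{thebibliography}{99}
\small
\bibitem[Aziz et~al.(2017)]{ABC17}
H.~Aziz, M.~Brill, V.~Conitzer, E.~Elkind, R.~Freeman, and T.~Walsh.
Justified representation in approval-based committee voting.
\emph{Social Choice and Welfare}, 48(2), 2017.

\bibitem[Barman et~al.(2020)]{BFGG20}
S.~Barman, O.~Fawzi, S.~Ghoshal, and E.~G\"urp{\i}nar.
Tight approximation bounds for maximum multi-coverage.
In \emph{IPCO}, 2020.

\bibitem[Benad\`e et~al.(2019)]{BPQ19}
G.~Benad\`e, A.~D. Procaccia, and M.~Qiao.
Low-distortion social welfare functions.
In \emph{AAAI}, 2019.

\bibitem[Benad\`e et~al.(2021)]{BNPS21}
G.~Benad\`e, S.~Nath, A.~D. Procaccia, and N.~Shah.
Preference elicitation for participatory budgeting.
\emph{Management Science}, 67(5), 2021.

\bibitem[Bhaskar et~al.(2018)]{BDG18}
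U.~Bhaskar, V.~Dani, and A.~Ghosh.
Truthful and near-optimal mechanisms for welfare maximization in multi-winner elections.
In \emph{AAAI}, 2018.

\bibitem[Bhatia(1997)]{Bha97}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Boutilier et~al.(2015)]{BCH15}
C.~Boutilier, I.~Caragiannis, S.~Haber, T.~Lu, A.~D. Procaccia, and O.~Sheffet.
Optimal social choice functions: A utilitarian view.
\emph{Artificial Intelligence}, 227, 2015.

\bibitem[Brill and Peters(2024)]{BP24}
M.~Brill and J.~Peters.
Completing priceable committees: Utilitarian and representation guarantees for proportional multiwinner voting.
In \emph{AAAI}, 2024. arXiv:2312.08187.

\bibitem[Chakrabarty and Swamy(2019)]{CS19}
D.~Chakrabarty and C.~Swamy.
Approximation algorithms for minimum norm and ordered optimization problems.
In \emph{STOC}, 2019.

\bibitem[Fain et~al.(2018)]{FMS18}
B.~Fain, K.~Munagala, and N.~Shah.
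Fair allocation of indivisible public goods.
In \emph{EC}, 2018.

\bibitem[Goel and Meyerson(2006)]{GM06}
A.~Goel and A.~Meyerson.
Simultaneous optimization via approximate majorization for concave profits or convex costs.
\emph{Algorithmica}, 44(4), 2006.

\bibitem[Gupta et~al.(2025)]{GJS25}
S.~Gupta, P.~Jain, S.~Saha, S.~Saurabh, and A.~Upasana.
More efforts towards fixed-parameter approximability of multiwinner rules.
arXiv:2505.12699, 2025.

\bibitem[Kizilkaya et~al.(2026)]{KAM26}
F.~E. Kizilkaya, A.~Aggarwal, and E.~Micha.
Metric distortion of social welfare functions.
arXiv:2608.21790, 2026.

\bibitem[Lackner and Skowron(2020)]{LS20}
M.~Lackner and P.~Skowron.
Utilitarian welfare and representation guarantees of approval-based multiwinner rules.
\emph{Artificial Intelligence}, 288, 2020.

\bibitem[Latifian et~al.(2026)]{LNV26}
M.~Latifian, M.~Nilipour, and A.~A. Voudouris.
The distortion of threshold approval multiwinner voting.
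arXiv:2610.13725, 2026.

\bibitem[Patton et~al.(2023)]{PRS23}
K.~Patton, M.~Russo, and S.~Singla.
Submodular norms with applications to online facility location and stochastic probing.
arXiv:2310.04548, 2023.

\bibitem[Perchet et~al.(2016)]{PRCS16}
V.~Perchet, P.~Rigollet, S.~Chassang, and E.~Snowberg.
Batched bandit problems.
\emph{Annals of Statistics}, 44(2), 2016.

\bibitem[Procaccia and Rosenschein(2006)]{PR06}
A.~D. Procaccia and J.~S. Rosenschein.
The distortion of cardinal preferences in voting.
In \emph{CIA}, 2006.

\bibitem[Skowron et~al.(2016)]{SFL16}
P.~Skowron, P.~Faliszewski, and J.~Lang.
Finding a collective set of items: From proportional multirepresentation to group recommendation.
\emph{Artificial Intelligence}, 241, 2016.
\end{thebibliography}

\end{document}
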